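# A Derivative-Free Proof of the Efficiency Bound for Capacitated Selfish Routing

Claude

*Autonomous unpublished manuscript*

**Abstract.** A capacitated network may have many user equilibria. Correa, Schulz, and Stier-Moses (2004) proved that those minimizing the potential of Beckmann, McGuire, and Winsten have total travel time at most $(1-\beta(\mathcal L))^{-1}$ times the optimum. Here $\mathcal L$ is the family of permitted latency functions, which are nonnegative, nondecreasing, and continuous, and $\beta(\mathcal L)$ depends only on $\mathcal L$. Their proof, like its later geometric version, rests on a variational inequality obtained from first-order optimality conditions.

We give a proof without this step. It consists of one chain of inequalities, comparing the equilibrium with a nearby flow, and one limit. The same lines cover nondecreasing, lower semicontinuous latencies, for which the earlier argument needed subgradients and a modified parameter. We keep the original parameter, and the resulting bound is tight whenever $\mathcal L$ contains the constant functions.

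*Key words:* selfish routing; price of anarchy; capacity constraints; potential function; discontinuous latencies

*MSC subject classification:* Primary 90B20, 91A10; secondary 90C25, 90C35

## 1. Introduction.

Drivers who each look for a fastest route settle into the equilibrium described by Wardrop (1952). Since nobody accounts for the delay imposed on others, this equilibrium can have a larger total travel time than a centrally planned flow (Pigou 1920). Roughgarden and Tardos (2002) bounded the ratio by $4/3$ for affine latencies. Roughgarden (2003) determined it for broad families of differentiable latencies.

With arc capacities, equilibria are no longer unique, and some are arbitrarily inefficient. Correa, Schulz, and Stier-Moses (2004), henceforth CSS, therefore studied *BMW equilibria*: the feasible flows that minimize the potential of Beckmann et al. (1956). Their main result (Theorem 3.6) bounds the inefficiency of these flows by $(1-\beta(\mathcal L))^{-1}$ for continuous, nondecreasing latencies.

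The proof in CSS has two stages. First, the potential is differentiated, and the optimality conditions of a convex program give a variational inequality of the kind introduced by Smith (1979) and Dafermos (1980). Second, that inequality is combined with the definition of $\beta(\mathcal L)$. The shortest treatment we know, the geometric proof of Correa et al. (2008), presents the second stage as a comparison of areas and still starts from the variational inequality. Without capacities, that inequality is immediate from Wardrop's principle. With capacities it is not, since some user equilibria violate it (see Graf and Harks 2022, §2.2).

We dispense with the first stage. Our proof evaluates the latencies at a flow $y$ on the segment from the equilibrium to the optimum, instead of at the equilibrium itself. Bounding an integral by a rectangle then shows that $y$ satisfies the desired inequality, and we let $y$ tend to the equilibrium. Nothing is differentiated, and no result from optimization is invoked. Continuity enters only in the last step, where lower semicontinuity is enough. The separate argument that CSS sketch for discontinuous latencies thus becomes unnecessary, and its bound is improved.

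The ingredients have earlier sources. The parameter $\beta(\mathcal L)$ and the arcwise inequality that defines it are due to CSS. Evaluating a monotone map at a nearby point of a segment is the device of Minty (1962). The idea that a high total cost forces a decrease in potential appears in analyses of best-response dynamics (Awerbuch et al. 2008, Roughgarden 2015). Anagnostides and Sandholm (2023) relate Minty's condition to Roughgarden's smoothness in the setting of learning in games. Our contribution is the direct combination of these ideas, together with the sharper bound for discontinuous latencies, neither of which we have seen elsewhere.

Section 2 fixes the notation. Section 3 proves the theorem and compares the proof with its predecessors. Section 4 discusses latencies that jump or become infinite, and §5 concludes.

## 2. The basic model.

Let $(N,A)$ be a finite directed network with a set $K$ of origin-destination pairs. Pair $k$ has demand $d_k$ and a set $\mathcal P_k$ of simple paths. Arc $a$ has capacity $c_a\in[0,\infty]$. A flow $x$ assigns values $x_P\ge0$ to the paths and induces the arc flows $x_a=\sum_{P\ni a}x_P$. It is *feasible* if $\sum_{P\in\mathcal P_k}x_P=d_k$ for all $k$ and $x_a\le c_a$ for all $a$. The feasible flows form a compact convex set, which we assume to be nonempty.

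Each arc has a latency function $\ell_a$ from a family $\mathcal L$ of nondecreasing, lower semicontinuous functions $\mathbb R_{\ge0}\to\mathbb R_{\ge0}$. Continuous functions are a special case, and the value $\infty$ is admitted in §4.2. The latency of a path $P$ and the total travel time are

$$\ell_P(x):=\sum_{a\in P}\ell_a(x_a),\qquad C(x):=\sum_{a\in A}x_a\ell_a(x_a).$$

Both are lower semicontinuous in $x$, and both are continuous if the $\ell_a$ are. A *system optimum* is a feasible flow that minimizes $C$.

The parameter of CSS is

$$\beta=\beta(\mathcal L):=\sup\left\{\frac{u\,(\ell(v)-\ell(u))}{v\,\ell(v)}\ :\ \ell\in\mathcal L,\ \ 0\le u\le v,\ \ 0<v\ell(v)<\infty\right\},\tag{2.1}$$

with $\sup\emptyset=0$. It lies in $[0,1]$. The inequality $u(\ell(v)-\ell(u))\le\beta v\ell(v)$ holds for all $u,v\ge0$, because its left side is nonpositive in the cases that (2.1) omits. We use it in the rearranged form

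$$(v-u)\,\ell(v)\ \ge\ (1-\beta)\,v\ell(v)-u\ell(u)\qquad\text{for all }\ell\in\mathcal L\text{ and }u,v\ge0.\tag{2.2}$$

## 3. Networks with capacities.

### 3.1. The BMW equilibrium.

A *BMW equilibrium* is a feasible flow that minimizes the potential

$$\Phi(x):=\sum_{a\in A}\int_0^{x_a}\ell_a(t)\,dt.$$

One exists because $\Phi$ is continuous. The only fact about integrals that we need is that a nondecreasing function $\ell$ satisfies

$$\int_v^w\ell(t)\,dt\ \ge\ (w-v)\,\ell(v)\qquad\text{for all }v,w\ge0.\tag{3.1}$$

If $w\ge v$, the integrand is at least $\ell(v)$. If $w<v$, it is at most $\ell(v)$, and the orientation is reversed.

The next lemma explains the word "equilibrium." It corresponds to Lemma 3.2 of CSS (see also Bernstein and Smith 1994) and is not used in the proof of the theorem.

**LEMMA 3.1.** *Let $f$ be a BMW equilibrium and let $Q,R\in\mathcal P_k$. Write $f^\delta$ for the result of moving $\delta$ units of flow from $Q$ to $R$. If $\delta>0$ and $f^\delta$ is feasible, then $\ell_Q(f)\le\ell_R(f^\delta)$.*

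**PROOF.** For $0<\varepsilon\le\delta$, the flow $f^\varepsilon$ is feasible. Summing (3.1) with $v=f_a^\varepsilon$ and $w=f_a$ gives

$$0\ge\Phi(f)-\Phi(f^\varepsilon)\ge\varepsilon\bigl(\ell_Q(f^\varepsilon)-\ell_R(f^\varepsilon)\bigr).$$

Hence $\ell_Q(f^\varepsilon)\le\ell_R(f^\varepsilon)\le\ell_R(f^\delta)$. Let $\varepsilon\to0$ and use the lower semicontinuity of $\ell_Q$. □

For continuous latencies, letting $\delta\to0$ shows that no used path is slower than an unsaturated path of the same pair. This is the definition of a capacitated user equilibrium in CSS.

### 3.2. The efficiency of BMW equilibria.

**THEOREM 3.2.** *Consider a capacitated network with latencies from a family $\mathcal L$ of nonnegative, nondecreasing, lower semicontinuous functions, and let $\beta=\beta(\mathcal L)$. Every BMW equilibrium $f$ and every feasible flow $x$ satisfy*

$$(1-\beta)\,C(f)\le C(x).$$

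*In particular, if $\beta<1$ and $f^*$ is a system optimum, then $C(f)\le C(f^*)/(1-\beta)$.*

**PROOF.** For $\varepsilon>0$, the flow $y:=(f+\varepsilon x)/(1+\varepsilon)$ is feasible, and $f-y=\varepsilon(y-x)$. By the minimality of $f$, then (3.1), then (2.2),

$$0\ \ge\ \sum_{a\in A}\int_{y_a}^{f_a}\ell_a(t)\,dt\ \ge\ \varepsilon\sum_{a\in A}(y_a-x_a)\,\ell_a(y_a)\ \ge\ \varepsilon\bigl[(1-\beta)\,C(y)-C(x)\bigr].\tag{3.2}$$

So $(1-\beta)C(y)\le C(x)$. As $\varepsilon\to0$ we have $y\to f$, and the claim follows because $C$ is lower semicontinuous. □

For continuous latencies, this is Theorem 3.6 of CSS. As an illustration, affine latencies with nonnegative coefficients satisfy $\ell(sv)\ge s\ell(v)$ for $s\in[0,1]$. They therefore have $\beta\le\max_s s(1-s)=1/4$, which gives the factor $4/3$.

### 3.3. Comparison with earlier proofs.

Starting from the definition of a BMW equilibrium, the established route has three steps:

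1. Show that $\Phi$ is differentiable with gradient $(\ell_a(f_a))_{a\in A}$.
2. Apply the first-order condition for a minimum over a convex set to obtain $\sum_a\ell_a(f_a)(x_a-f_a)\ge0$.
3. Apply (2.2).

For discontinuous latencies, Step 1 fails. CSS (§5) then select a subgradient satisfying the optimality conditions, bound its coordinates by one-sided limits, and redefine $\beta$.

The proof above keeps Step 3 and replaces Steps 1 and 2 by the rectangle bound (3.1) and one limit. For continuous latencies the saving is modest, since the earlier proof is already short. The two arguments are related: dividing the middle term of (3.2) by $\varepsilon$ and letting $\varepsilon\to0$ recovers the variational inequality. The simplification comes from applying (2.2) *before* passing to the limit, so that only the behavior of $C$ matters afterwards. For discontinuous latencies, this removes the whole additional argument.

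The remaining limit cannot be traded for a comparison at a fixed distance. Route one unit over two parallel arcs with latencies $t$ and $1-\eta$, where $0<\eta\le1/2$. For the flow $g=(1,0)$,

$$\Phi(1-s,s)-\Phi(g)=s^2/2-\eta s,$$

which is nonnegative for all $s\in[2\eta,1]$. Yet $C(g)=1$ and $C(\tfrac12,\tfrac12)<3/4$, so $g$ violates the bound $4/3$. Since $\eta$ can be arbitrarily small, minimality has to be tested against flows arbitrarily close to $f$.

## 4. Discontinuous and infinite travel costs.

### 4.1. The parameter $\beta(\mathcal L)$ remains tight.

The two-arc network of Pigou (1920), which Roughgarden (2003) and CSS use for their lower bounds, also works when latencies jump.

**PROPOSITION 4.1.** *Let $\mathcal L$ be as in §2 and suppose that it contains all nonnegative constant functions. Then the factor $1-\beta(\mathcal L)$ in Theorem 3.2 cannot be increased.*

**PROOF.** Take $\ell,u,v$ as in (2.1). Route demand $v$ over two uncapacitated parallel arcs, one with latency $\ell$ and one with constant latency $\ell(v)$. The flow $f=(v,0)$ is a BMW equilibrium, since

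$$\Phi(s,v-s)-\Phi(f)=\int_s^v(\ell(v)-\ell(t))\,dt\ge0\qquad\text{for all }s\in[0,v].$$

For $x=(u,v-u)$ we have

$$\frac{C(x)}{C(f)}=1-\frac{u\,(\ell(v)-\ell(u))}{v\,\ell(v)}.$$

The infimum of this ratio over $\ell,u,v$ is $1-\beta(\mathcal L)$. □

The bound of CSS (§5) for lower semicontinuous latencies uses a parameter $\beta^+\ge\beta$, in whose numerator $\ell(v)$ is replaced by the right limit $\ell(v^+)$. The difference can be decisive. Let $\mathcal L$ consist of the constants and the function that equals $1$ on $[0,1]$ and $2$ on $(1,\infty)$. Taking $u=v=1$ shows that $\beta^+\ge1$, so their estimate gives no finite bound. In (2.1), on the other hand, the ratio vanishes unless $u\le1<v$, in which case it equals $u/(2v)$. Hence $\beta=1/2$, and the exact worst-case ratio for this family is $2$.

### 4.2. Infinite latencies.

The model of CSS allows the value $\infty$. Theorem 3.2 remains true in that setting, with the convention $0\cdot\infty=0$ and with $\beta$ still given by (2.1). We only need to check that the proof never meets an infinite value.

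We may assume that $\beta<1$ and $C(x)<\infty$, since otherwise there is nothing to prove. Fix $\theta\in(\beta,1)$. Taking $u=\theta v$ in (2.1) gives

$$(\theta-\beta)\,\ell_a(v)\le\theta\,\ell_a(\theta v)\qquad\text{whenever }v>0\text{ and }\ell_a(v)<\infty.$$

Let $b_a:=\sup(\{0\}\cup\{v:\ell_a(v)<\infty\})$. If $0<b_a<\infty$, then on $(0,b_a)$ the function $\ell_a$ is bounded by the finite number $\theta\ell_a(\theta b_a)/(\theta-\beta)$. Lower semicontinuity then gives $\ell_a(b_a)<\infty$. Thus, in every case, $\ell_a$ is finite at a point $v>0$ exactly when $v\le b_a$.

Since $\Phi(f)\le\Phi(x)\le C(x)<\infty$, both $f_a$ and $x_a$ are at most $b_a$, and hence so is $y_a$. Arcs with $b_a=0$ carry no flow in $f$, $x$, or $y$ and can be omitted. On the other arcs all quantities in (3.2) are finite, and the proof applies as written.

## 5. Conclusion.

The efficiency bound for BMW equilibria follows from the definition of $\beta(\mathcal L)$, a rectangle estimate, and one limit. The proof uses the network only through the feasibility of the segment between $f$ and $x$. It therefore applies without change to arbitrary convex side constraints, and to nonatomic congestion games with separable, nonnegative, nondecreasing, lower semicontinuous costs. CSS also noted these two extensions for their bound. The theorem concerns minimizers of the potential only, and the example in §3.1 of CSS shows that it cannot be extended to all capacitated user equilibria.
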